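# THE SAMPLE AND ORACLE COMPLEXITY OF TRUNCATED LOG-CONCAVE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider recovering the parameter of an exponential family from samples conditioned on an arbitrary survival set $S\subseteq\mathbb R^d$ of mass at least $\alpha$, given a membership oracle for $S$. Karatapanis et al. (2025) sought a polynomial dependence on $1/\alpha$. We determine the optimal dependence. For every log-concave family with polynomial sufficient statistics and well-conditioned likelihood, we characterize the sample complexity and the query complexity up to logarithmic factors, and attain both with one polynomial-time algorithm. We evaluate the characterization through a new spectral form of the Carbery–Wright inequality. For well-conditioned log-densities of degree $\ell$, the answer is $\widetilde\Theta((d^\ell+\alpha^{-2\ell})/\epsilon^2)$ samples and $\widetilde\Theta((d^\ell/\alpha+\alpha^{-2\ell})/\epsilon^2)$ queries. Thus the cost of extrapolating outside $S$ is multiplied neither by the dimension nor by the cost of rejection sampling.

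## 1 INTRODUCTION

A sample is truncated when observations outside a survival set are discarded without record. Daskalakis et al. (2018) showed that a high-dimensional Gaussian can be recovered efficiently from such data, given a membership oracle for the set. Lee et al. (2023) treated log-concave exponential families. Both analyses deteriorate rapidly as the survival mass decreases. Karatapanis et al. (2025) addressed this by optimizing over sublevel sets of the untruncated likelihood, where rejection sampling stays affordable.

**Recovering the untruncated population.** Let $p_\theta(x)=h(x)\exp(\theta^\top T(x)-A(\theta))$ with $\theta\in\mathbb R^k$, and let $p_\theta^S$ be $p_\theta$ conditioned on $S$. The learner knows a number $\alpha\le p_{\theta^*}(S)$, receives samples from $p_{\theta^*}^S$, and may query $\mathbb 1_S$ anywhere. It must output $\hat\theta$ with $\|\hat\theta-\theta^*\|_2\le\epsilon$.

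Small $\alpha$ creates two difficulties. Producing a synthetic point of $S$ may take $1/\alpha$ queries. Moreover, if $T$ has degree $\ell$, truncation can shrink the Fisher information in some direction by $\alpha^{2\ell}$. An analysis based on this worst direction leads at best to $k\alpha^{-2\ell}/\epsilon^2$ samples, and $1/\alpha$ times as many queries.

> *How many samples and membership queries does a given truncated family require? Can one efficient algorithm attain both minima?*

### 1.1 OUR CONTRIBUTIONS

We use the setting of Lee et al. (2023) and Karatapanis et al. (2025, Corollary 1.7).

**Definition 1.1** (Regular log-concave families). *A family of densities $\{p_\theta:\theta\in\Theta\}$ on $\mathbb R^d$ is regular if $T$ is a polynomial of degree at most $\ell$, and every $p_\theta$ is log-concave and satisfies*
$$\lambda I\preceq \mathbf{Cov}_{p_\theta}[T]\preceq LI.$$
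*Here $\Theta$ is a compact convex set in the interior of the natural parameter space. It has diameter at most $R_0$ and contains a ball of radius $1/R_0$.*

The learner can evaluate $T$, sample from $p_\theta$ for $\theta\in\Theta$, and project onto the intersection of $\Theta$ with a ball. These operations and real arithmetic have unit cost. We treat $\ell,\lambda,L$ as constants, and $\widetilde O$ hides powers of $\log(kR_0/\alpha\epsilon)$.

**Definition 1.2** (Truncation profile). *For a regular family, let*
$$\Psi(w)=\sup_{\theta\in\Theta,\ W:\ p_\theta(W)\ge w}\operatorname{tr}\big(\mathbf{Cov}_{p_\theta^W}[T]^{-1}\big),\qquad Q(\alpha)=\sup_{\alpha\le w\le1}\frac w\alpha\,\Psi(w).$$

Our first two results show that these quantities govern the problem, family by family.

**Theorem 1.3** (Learning). *For every regular family and $\alpha,\epsilon\in(0,1/2]$, there is an algorithm with the following guarantee. With probability at least $99\%$, it uses $\widetilde O(\Psi(\alpha)/\epsilon^2)$ samples, $\widetilde O(Q(\alpha)/\epsilon^2)$ membership queries and $\mathrm{poly}(k,1/\alpha,1/\epsilon,\log R_0)$ time, and returns $\hat\theta\in\Theta$ with $\|\hat\theta-\theta^*\|_2\le\epsilon$. In particular, $d_{\rm TV}(p_{\hat\theta},p_{\theta^*})=O(\epsilon)$. The algorithm does not need to know $\Psi$.*

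**Theorem 1.4** (Optimality). *Fix any regular family, $\alpha\le1/200$, and $\epsilon\le(\alpha/kR_0)^C$ for a large enough constant $C$. A learner that succeeds with probability $2/3$ on every instance needs $\Omega(\Psi(\alpha)/\epsilon^2)$ samples, even if it knows $S$. It needs $\Omega(Q(\alpha)/\epsilon^2)$ queries, whatever its finite sample budget.*

Evaluating $\Psi$ requires the whole spectrum of the truncated covariance. Let $\mathcal P_\ell$ denote the polynomials on $\mathbb R^d$ of degree at most $\ell$. For a log-concave $\mu$, the *restriction eigenvalues* of $S$ are the eigenvalues of the form $\mathbf E_{\mu^S}f^2$ relative to $\mathbf E_\mu f^2$ on $\mathcal P_\ell$. The inequality of Carbery & Wright (2001) says that they are all $\Omega(\alpha^{2\ell})$. We count how many can lie at each scale.

For $\mu=e^{-V}$ with covariance $\Sigma$, define the average condition number
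$$\kappa(\mu)=\big(\mathbf E_\mu\|\Sigma^{1/2}\nabla^2V\,\Sigma^{1/2}\|_{\rm op}^2\big)^{1/2}\ge1 .$$
It equals $1$ for every Gaussian, and is $O(\log d)$ for $\mu\propto\exp(-\|x\|_2^2-\sum_ix_i^4)$.

**Theorem 1.5** (Spectral Carbery–Wright inequality). *Let $\mu=e^{-V}$, where $V$ is a convex polynomial, and let $\mu(S)\ge\alpha$. Put $M=(2\kappa(\mu)\log(3d/\alpha))^C$, where $C$ depends only on $\ell$ and $\deg V$. For each $a\in\{0,\dots,\ell-1\}$, at most $Md^{\ell-a-1}$ restriction eigenvalues are smaller than $\alpha^{2a}/M$.*

A thin slab attains all these scales simultaneously (Section 4.3).

**Corollary 1.6** (Polynomial log-densities). *Suppose every member of a regular family has a polynomial log-density of bounded degree and $\kappa(p_\theta)\le\kappa$. Let $\widetilde O$ also hide powers of $\kappa\log(3d)$, and put*
$$N=\sum_{a=0}^{\ell}\min(k,d^{\ell-a})\,\alpha^{-2a}.$$
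*Then $\widetilde O(N/\epsilon^2)$ samples and $\widetilde O((N+k/\alpha)/\epsilon^2)$ queries suffice. If the coordinates of $T$ and the constants span $\mathcal P_\ell$, then in the range of Theorem 1.4 the optimal complexities are*
$$\widetilde\Theta\Big(\frac{d^\ell+\alpha^{-2\ell}}{\epsilon^2}\Big)\ \text{samples},\qquad \widetilde\Theta\Big(\frac{d^\ell/\alpha+\alpha^{-2\ell}}{\epsilon^2}\Big)\ \text{queries}.$$

For these full families, the sample complexity is therefore the untruncated one, up to the hidden factors, as long as $\alpha\ge d^{-1/2}$. This threshold is the same in every degree.

**Remark 1.7.** Theorems 1.3 and 1.4 involve neither $\kappa$ nor a polynomial log-density. We do not know whether Theorem 1.5 holds for all log-concave measures with $M$ polylogarithmic.

### 1.2 OUR TECHNICAL CONTRIBUTION

Three ideas drive the proofs.

- **Poor conditioning saves queries.** If the inverse Hessian has large trace, it defines an explicit polynomial sublevel set that contains almost all the data. Proposals outside this set can be rejected without a query. The definition of $\Psi$ limits the mass of the set, which produces $Q(\alpha)$.
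- **Complex weights remove the bias.** Reaching the trace bound at finite sample size requires control of second-order errors, which extrapolation can amplify by $\alpha^{-\ell}$. We combine independent gradients with weights $(1\pm i)/2$. The weights sum to one and their squares sum to zero, so the second-order Taylor terms have mean zero.
- **Many polynomials cannot vanish together to high order.** Given sufficiently many orthonormal polynomials, some derivative of order at most $a$ is large almost everywhere. A measure-preserving Hamiltonian flow then reduces the small-ball estimate to one variable.

### 1.3 RELATED WORK

For unknown survival sets with additional structure, see Kontonis et al. (2019), Lee et al. (2024), Liu et al. (2026), and Vári-Kakas & Wiedmer (2026). The last paper also shows that a polynomial dependence on $1/\alpha$ is necessary in its model. Kosov & Zhukova (2026) prove dimension-free small-ball estimates for polynomial maps. Our concern is how the exponent changes when the number of polynomials grows like a power of $d$.

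Several ingredients have earlier sources. Classifying real against synthetic data is noise-contrastive estimation (Gutmann & Hyvärinen, 2010). Imaginary noise was used to remove bias by Stefanski (1989). Kane (2012) compares a Gaussian polynomial with its derivatives by rotation, which our flow generalizes. Iterating Poincaré inequalities through higher derivatives follows Adamczak & Wolff (2015). Random survival sets appear in the impossibility result of Daskalakis et al. (2018), and we combine them with Assouad's method.

#### 1.3.1 COMPARISON TO KARATAPANIS ET AL. (2025)

**Oracle efficiency:** That paper gives a dimension factor times an unspecified polynomial in $1/\alpha$. We obtain the optimal number of queries for each family. Our initialization is a smoothed version of its idea of keeping the survival mass large during optimization.

**Sample complexity:** Its Corollaries 1.6 and 1.7 state that the untruncated distribution can be recovered from $k\,\mathrm{polylog}(1/\alpha)/\epsilon^2$ samples. These sample bounds cannot hold as stated, since Corollary 1.6 above requires $\Omega(\alpha^{-4}/\epsilon^2)$ samples already for Gaussians. This objection does not concern its guarantee for the *truncated* density.

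## 2 PRELIMINARIES

Let $\Lambda=C_0+\log(kR_0/\alpha\epsilon)$ for a sufficiently large constant $C_0$, and let $q=\lceil\Lambda^2\rceil$. We write $X\lesssim Y$ for $X\le\Lambda^{O(1)}Y$. The letters $c,C$ denote positive constants.

**Fact 2.1** (Nazarov et al., 2002; Carbery & Wright, 2001). *Let $\mu$ be log-concave and $f\ne0$ a polynomial of degree at most $r$. For $s\ge1$ and $t>0$, with $C$ depending only on $r$:*

1. $\mu(|f|\ge(Cs)^rt)\le\mu(|f|\ge t)^s$;
2. $\|f\|_{L^s}\le(Cs)^r\|f\|_{L^1}$;
3. $\mu(|f|\le t\|f\|_{L^2})\le Ct^{1/r}$.

Applying part 2 with an exponent at least $\Lambda$ shows that a probability measure $\nu\le e^{O(\Lambda)}\mu$ satisfies
$$\|f\|_{L^s(\nu)}\lesssim\|f\|_{L^2(\mu)}\qquad\text{for }s\lesssim1.\tag{1}$$

**Fact 2.2** (Klartag, 2023). *An isotropic log-concave measure on $\mathbb R^d$ has Poincaré constant $O(\log 2d)$. By the standard moment form of the Poincaré inequality, $\|F-\mathbf EF\|_{L^s}\le Cs\sqrt{\log 2d}\,\|\nabla F\|_{L^s}$ for locally Lipschitz $F$ and $s\ge2$.*

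**Fact 2.3** (Rudelson, 1999). *Let $\psi_1,\dots,\psi_n\in\mathbb R^k$ be i.i.d. with $\mathbf E\psi\psi^\top\preceq I$. Their empirical second moment has expected operator-norm error $O(\sqrt\eta+\eta)$, where $\eta=n^{-1}\log(2k)\,\mathbf E\max_j\|\psi_j\|_2^2$.*

### 2.1 THE TRUNCATION PROFILE

For positive definite matrices $B,G$, Cauchy–Schwarz gives
$$(\operatorname{tr}B)^2\le\operatorname{tr}(B^2G)\operatorname{tr}(G^{-1}).\tag{2}$$

**Lemma 2.4** (Polynomial growth). *We have $k/L\le\Psi(\beta)\le Ck\beta^{-2\ell}$. For $\beta\le w\le1/2$, we also have $\Psi(\beta)\le C(w/\beta)^{2\ell}\Psi(w)$.*

*Proof.* The first claim follows by taking $W=\mathbb R^d$ and from Fact 2.1(3). For the second, let $p_\theta(W)\ge\beta$. Let $b,G$ be the mean and covariance of $T$ under $p_\theta^W$, and put $t=\operatorname{tr}G^{-1}$.

The polynomial $f=\|G^{-1}(T-b)\|_2^2$ has mean $t$ on $W$, so $p_\theta(f<2t)\ge\beta/2$. By Fact 2.1(1) with $s=4w/\beta$, the set $W'=\{f<2t(Cs)^{2\ell}\}$ has mass at least $1-e^{-2w}\ge w$. The covariance $G'$ on $W'$ satisfies $\operatorname{tr}(G^{-2}G')\le2t(Cs)^{2\ell}$. Now (2) gives $\operatorname{tr}G'^{-1}\ge t/(2(Cs)^{2\ell})$. $\square$

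## 3 LEARNING THE PARAMETER

**Roadmap to the Proof:** Theorem 1.3 is proved in four steps.

1. **Initialization.** We find a model that resembles the data on $S$ and gives $S$ enough mass.
2. **Regularization.** We connect it to the truth by a slowly moving path of logistic regression solutions.
3. **Tracking.** We follow the path at a cost proportional to the trace of the inverse Hessian.
4. **Cutting.** When this trace doubles, we shrink the region in which we query and restart.

### 3.1 FINDING A GOOD INITIALIZATION

**Lemma 3.1** (Initial model). *Using $\widetilde O(k)$ samples and $\widetilde O(k/\alpha)$ expected queries, we can find $\hat b$ and $\theta_1\in\Theta$ such that, with probability $1-O(1/\Lambda)$,*
$$\|\hat b-\nabla A(\theta^*)\|_2+\|\theta_1-\theta^*\|_2\lesssim1,\qquad d_{\rm TV}(p_{\theta^*}^S,p_{\theta_1}^S)\le\Lambda^{-3},\qquad p_{\theta_1}(S)\ge\frac{\alpha}{2\Lambda}.$$

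*Proof.* By (1), the mean of $T$ under $p^S_{\theta^*}$ is within $\widetilde O(1)$ of $\nabla A(\theta^*)$, and its covariance has trace $\widetilde O(k)$. Let $\hat b$ be the empirical mean.

Iterate $\theta\leftarrow\Pi_\Theta(\theta-(\hat g-\hat b)/L)$, where $\hat g$ averages $T$ over $\widetilde O(k)$ draws from $p_\theta$. Each step multiplies the distance to $\theta^*$ by at most $1-\lambda/L$ and adds $\widetilde O(1)$. After $O(\Lambda)$ steps we know a ball of radius $\widetilde O(1)$ containing $\theta^*$.

Put $\tau=\alpha\Lambda^{-7}$ and consider
$$f(\theta)=\mathrm{KL}(p_{\theta^*}^S\|p_\theta^S)+\log\Big(1+\frac{\tau}{p_\theta(S)}\Big)
=\text{const}-\theta^\top\mathbf E_{p_{\theta^*}^S}T+\log\int(\mathbb 1_S+\tau)he^{\theta^\top T}.$$
This function is convex and nonnegative, and $f(\theta^*)\le\Lambda^{-7}$. An unbiased gradient is $T(x')-T(x)$, where $x$ is a data point and $x'$ has density proportional to $(\mathbb 1_S+\tau)p_\theta$. Rejection sampling produces $x'$ with at most $2/\tau$ expected queries.

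On the intersection of $\Theta$ with the ball, (1) bounds the second moment of this gradient by $\widetilde O(k)$. Hence $\widetilde O(k)$ steps of averaged projected SGD give $\mathbf Ef(\theta_1)\le2\Lambda^{-7}$. By Markov's inequality, $f(\theta_1)\le\Lambda^{-6}$ with probability $1-2/\Lambda$. The first term of $f$ gives the total variation bound by Pinsker's inequality. The second gives the mass bound. $\square$

We condition on this event from now on.

### 3.2 THE PATH FROM THE INITIALIZATION

Call $S'\subseteq S$ *admissible* if it has mass at least $1/2$ under both $p_{\theta^*}^S$ and $p_{\theta_1}^S$. Fix such a set, and put
$$\nu_1=p_{\theta^*}^{S'},\qquad\nu_0=p_{\theta_1}^{S'},\qquad\nu=\tfrac12(\nu_0+\nu_1),\qquad\phi=(1,\,T-\hat b).$$
Then $d_{\rm TV}(\nu_0,\nu_1)\le4\Lambda^{-3}$. By (1), we can choose $1\le K\lesssim1$, uniformly in $S'$, so that the norm $\|v\|:=K\|v\|_2$ satisfies
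$$\|v^\top\phi\|_{L^{q^2}(\nu)}\le\|v\|/\Lambda\qquad\text{for all }v\in\mathbb C^{k+1}.\tag{3}$$

A *labeled draw* is a fair bit $y$ together with $x\sim\nu_y$. For the logistic function $\sigma$ we have $\mathbf{Pr}[y=1\mid x]=\sigma(u^{*\top}\phi(x))$, where $u^*=(c^*,\theta^*-\theta_1)$ for some scalar $c^*$. Since $\nu_0$ and $\nu_1$ are close, $|u^{*\top}\phi|\le1$ on most of $\nu$. Together with (3), this gives $\|u^*\|_2\le R$ for a known $1\le R\lesssim1$.

Let $\mathcal L$ be the population logistic loss. Define
$$u_\rho=\arg\min_u\ \mathcal L(u)+\tfrac\rho2\|u\|_2^2,\qquad H_\rho(u)=\mathbf E_\nu[\sigma'(u^\top\phi)\phi\phi^\top]+\rho I.$$

**Lemma 3.2** (The regularization path). *For every $\rho>0$:*

1. *$\|u_\rho\|_2\le\min(R,\sqrt{2/\rho})$ and $\mathcal L(u_\rho)-\mathcal L(u^*)\le\rho R^2/2$;*
2. *$\nu(|u_\rho^\top\phi|>1)=O(\Lambda^{-3})$;*
3. *$\|du_\rho/d\log\rho\|_2\le R$ and $\|u_\rho-u^*\|_2\lesssim\rho\alpha^{-2\ell}$.*

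*Proof.* Part 1 follows by comparing the objective at $u_\rho$ with its values at $u^*$ and at $0$.

The measure $\pi=\min(\nu_0,\nu_1)$ has mass at least $1-4\Lambda^{-3}$, and
$$\log2=\mathcal L(0)\ge\mathcal L(u_\rho)\ge\int\log\big(2\cosh(u_\rho^\top\phi/2)\big)\,d\pi.$$
This proves part 2.

Implicit differentiation gives $du_\rho/d\rho=-H_\rho(u_\rho)^{-1}u_\rho$, and the speed bound follows. By part 2, $\sigma'(u_\rho^\top\phi)\ge c$ on a set of $\nu_1$-mass at least $1/2$. Also $\mathbf E_{p_{\theta^*}}\phi\phi^\top\succeq\Lambda^{-O(1)}I$. Fact 2.1(3) therefore gives $\|H_\rho(u_\rho)^{-1}\|_{\rm op}\lesssim\alpha^{-2\ell}$. Integrating from $u_0=u^*$ completes the proof. $\square$

### 3.3 CONVERGENCE WITH COMPLEX WEIGHTS

The next lemma concerns an iteration that contracts in one norm while its error is measured in another. Both lemmas of this subsection are proved in Appendix A.

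**Lemma 3.3** (Complex averaging). *Let $\|\cdot\|\le D|\cdot|$ be Hermitian norms on a finite-dimensional complex space. Let $\Phi$ be holomorphic on $\Omega=\{\|u-u^\circ\|<1\}$, with $\Phi(u^\circ)=u^\circ$. Let $F$ be a random map on the whole space, with mean $\bar F$ and noise $\xi=F-\bar F$. Suppose that $B\ge1$, $q\ge4+\log B$, and:*

*(a) On $\Omega$, the derivatives satisfy $|\Phi'[v]|\le|v|/2$, $\ |\Phi''[v,v']|\le|v|\,\|v'\|$, and $|\Phi'''[v,v,v]|\le|v|\,\|v\|^2$.*

*(b) On $\Omega$, we have $D|\bar F-\Phi|\le\delta$ and $\mathbf E(D|\xi|)^q\le B^q$. Also $\mathbf E\|U\xi\|^2\le B$ for every linear $U$ of $|\cdot|$-operator norm at most one.*

*(c) Everywhere, $|\bar F(u)-\bar F(u')|\le|u-u'|/2$ and $\mathbf E|\xi(u)-\xi(u')|^2\le B|u-u'|^2$.*

*With $\omega=(1+i)/2$ and independent copies of $F$, iterate*
$$u^{(j+1)}=\frac1n\sum_{s=1}^n\big(\omega F_{j,s}(u^{(j)})+\bar\omega\widetilde F_{j,s}(u^{(j)})\big).$$
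*If $4J\delta\le\eta\le1/4$, then*
$$\mathbf{Pr}\big[\|u^{(J)}-u^\circ\|>\eta\big]\le\frac C{\eta^2}\Big(\frac{J^3B}{n}+2^{-J}D^2|u^{(0)}-u^\circ|^2\Big).$$

**Lemma 3.4** (One stage). *Let $\rho\ge e^{-O(\Lambda)}$, let $\tilde u$ be real with $\|\tilde u-u_\rho\|\le1$, and put $H=H_\rho(\tilde u)$. Suppose $\operatorname{tr}H^{-1}\le Ct$, where $1\le t\le e^{O(\Lambda)}$. Then:*

1. *$H_\rho(u)\succeq H/4$ for all real $u$ with $\|u-\tilde u\|\le2$.*
2. *From $\widetilde O(t)$ labeled draws we can compute $\widehat H\succeq\rho I$ with $(1-1/\Lambda)\widehat H\preceq H\preceq(1+1/\Lambda)\widehat H$.*
3. *From $\widetilde O(t/\epsilon^2)$ further draws we can compute a real $u$ with $\|u-u_\rho\|\le\epsilon/4$.*

*The failure probability can be made any fixed negative power of $\Lambda$.*

### 3.4 SHRINKING THE QUERY REGION

**Lemma 3.5** (Cutting). *With $\widehat H$ as in Lemma 3.4, put*
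$$t'=\operatorname{tr}\widehat H^{-1},\qquad W=\{x:\|\widehat H^{-1}\phi(x)\|_2^2\le\Lambda^3t'\}.$$
*Then $\nu(W^c)=O(\Lambda^{-3})$ and $t'\lesssim\Psi(p_{\theta_1}(W))$.*

*Proof.* We have
$$\mathbf E_\nu\big[\sigma'(\tilde u^\top\phi)\|\widehat H^{-1}\phi\|_2^2\big]\le\operatorname{tr}(\widehat H^{-2}H)\le2t'.$$
By Lemma 3.2(2) and (3), $\sigma'(\tilde u^\top\phi)\ge c$ outside a set of mass $O(\Lambda^{-3})$. Markov's inequality gives the first claim.

Let $G=\mathbf E_{p_{\theta_1}^W}\phi\phi^\top$. The definition of $W$ and (2) give $\operatorname{tr}G^{-1}\ge t'/\Lambda^3$. Let $b,\Gamma$ be the mean and covariance of $T-\hat b$ under $p_{\theta_1}^W$. Block inversion gives
$$\operatorname{tr}G^{-1}=1+b^\top\Gamma^{-1}b+\operatorname{tr}\Gamma^{-1}.$$
Since $p_{\theta_1}(W)\gtrsim\alpha$, (1) gives $\|b\|_2\lesssim1$. The second claim follows. $\square$

### 3.5 THE PROOF OF THEOREM 1.3

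Choose $\rho_{\min}=\epsilon\alpha^{2\ell}\Lambda^{-C}$ so that Lemma 3.2 gives $\|u_\rho-u^*\|_2\le\epsilon/2$ for $\rho\le\rho_{\min}$.

**Algorithm 1.**

1. Compute $\theta_1,\hat b$ by Lemma 3.1. Set $S'=S$, $W=\mathbb R^d$, and $t=k+1$.
2. Set $\rho=2K^2$ and $\tilde u=0$.
3. Compute $\widehat H$. If $\operatorname{tr}\widehat H^{-1}>2t$, replace $(t,W)$ by the pair in Lemma 3.5, replace $S'$ by $S'\cap W$, and return to step 2.
4. Replace $\tilde u$ by the output of Lemma 3.4(3).
5. If $\rho>\rho_{\min}$, multiply $\rho$ by $e^{-1/(2KR)}$ and return to step 3. Otherwise add the last $k$ coordinates of $\tilde u$ to $\theta_1$, and output the projection onto $\Theta$.

**Correctness.** Each restart doubles $t$, and $t\le2(k+1)/\rho_{\min}$. There are therefore $O(\Lambda)$ restarts. Each removes an $O(\Lambda^{-3})$ fraction of $\nu_0$ and $\nu_1$, so $S'$ stays admissible. There are $\widetilde O(1)$ stages in total, and a union bound covers their failure events.

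The invariant $\|\tilde u-u_\rho\|\le1$ holds at step 2 by Lemma 3.2(1). It persists because step 4 has error at most $1/4$ and step 5 moves $u_\rho$ by at most $1/2$.

The hypothesis $\operatorname{tr}H^{-1}\le Ct$ holds at step 2 because $\rho\ge1$. At later stages it follows from the preceding test in step 3 and Lemma 3.4(1).

The final error is thus at most $\epsilon$. The total variation bound follows from $\mathrm{KL}(p_{\theta^*}\|p_{\hat\theta})\le L\epsilon^2/2$.

**Complexity.** Write $w=p_{\theta_1}(W)$, so that $w\ge p_{\theta_1}(S')\ge\alpha/(4\Lambda)$. Throughout the algorithm $t\lesssim\Psi(w)$, initially by Lemma 2.4 and afterwards by Lemma 3.5.

A draw from $\nu_1$ costs at most two data points in expectation, and no queries. A stage therefore uses $\widetilde O(\Psi(w)/\epsilon^2)=\widetilde O(\Psi(\alpha)/\epsilon^2)$ samples, by Lemma 2.4.

To draw from $\nu_0$, we propose points from $p_{\theta_1}$ and query only those in $W$. This costs at most $4\Lambda w/\alpha$ expected queries per draw. A stage therefore uses
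$$\widetilde O\Big(\frac w\alpha\cdot\frac{\Psi(w)}{\epsilon^2}\Big)=\widetilde O\Big(\frac{Q(\alpha)}{\epsilon^2}\Big)$$
expected queries, where Lemma 2.4 covers $w<\alpha$. Markov's inequality turns these expectations into the stated bounds. The running time is polynomial because $\Psi(\alpha)\le Ck\alpha^{-2\ell}$. $\square$

## 4 THE SPECTRUM OF A TRUNCATION

Theorem 1.5 is affine invariant, so we take $\mu$ isotropic. In this section $\Lambda=C_0+\log(d/\alpha)$ and $q=\lceil\Lambda^2\rceil$, and $\lesssim$ and $\widetilde O$ hide powers of $\kappa\Lambda$. We write $\|\cdot\|$ for $L^2$ norms and $|\cdot|$ for Euclidean or Hilbert–Schmidt norms.

### 4.1 POLYNOMIALS AND THEIR DERIVATIVES

Let $\nabla^*u=u\cdot\nabla V-\operatorname{div}u$ be the adjoint of the gradient in $L^2(\mu)$.

**Lemma 4.1** (Derivative bounds). *Polynomials $f$ and polynomial vector fields $u$ of bounded degree satisfy $\|\nabla f\|\lesssim\|f\|$ and $\|\nabla^*u\|\lesssim\|u\|$.*

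*Proof.* Integration by parts, Cauchy–Schwarz, and Fact 2.1(2) applied to $|u|^2$ give
$$\|\nabla^*u\|^2=\mathbf E\operatorname{tr}((\nabla u)^2)+\mathbf E\,u^\top\nabla^2V u\le\|\nabla u\|^2+C\kappa\|u\|^2.$$
Hence
$$\|\nabla f\|^2=\mathbf E[f\,\nabla^*\nabla f]\le\|f\|\big(\|\nabla^2f\|^2+C\kappa\|\nabla f\|^2\big)^{1/2}.$$
Induction on the degree, applied to the coordinates of $\nabla f$, proves the first claim. The first display then proves the second. $\square$

**Lemma 4.2** (Sublevel sets). *Let $f\in\mathcal P_\ell$ with $\|f\|\le1$, let $1\le j\le\ell$, and let $1\le1/s\lesssim1$. For every $\delta>0$,*
$$\mu\big(|f|\le\delta,\ |\nabla^jf|\ge s\big)\le\widetilde O(\delta^{1/j})+Ce^{-q}.$$

*Proof.* Adjoin an independent standard Gaussian velocity $g$. The Hamiltonian flow $\dot x=g$, $\dot g=-\nabla V(x)$ exists for all time and preserves the joint law. Its generator is
$$\mathcal Xf=g\cdot\nabla_xf-\nabla V\cdot\nabla_gf=\nabla^*(-\nabla_gf,\nabla_xf),$$
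where the adjoint is taken for the potential $V(x)+|g|^2/2$. Lemma 4.1 for this potential and Fact 2.1(2) give $\|\mathcal X^rf\|_{L^q}\lesssim1$ for $r\le\ell+2$.

For fixed $x$, $\mathcal X^jf$ is a polynomial in $g$ with leading part $\nabla^jf(x)[g,\dots,g]$. Its Gaussian $L^2$ norm is therefore at least $|\nabla^jf(x)|$. By the Paley–Zygmund inequality, it suffices to bound the probability that $|f|\le\delta$ and $|\mathcal X^jf|\ge s/2$.

Consider the stationary process $Y(t)=f(x_t)$, whose derivatives are $Y^{(r)}=\mathcal X^rf$. We have
$$\sup_{[0,1]}|Y^{(j+1)}|\le|Y^{(j+1)}(0)|+\int_0^1|Y^{(j+2)}|\lesssim1$$
except with probability $e^{-q}$. On this event, divide $[0,1]$ into $\widetilde O(1)$ intervals on which $Y^{(j)}$ varies by at most $s/4$.

If an interval contains a time with $|Y^{(j)}|\ge s/2$, then $|Y^{(j)}|\ge s/4$ throughout it. By van der Corput's sublevel lemma, $\{|Y|\le\delta\}$ has length at most $C(\delta/s)^{1/j}$ in that interval. Summing over the intervals and using stationarity proves the claim. $\square$

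### 4.2 MANY ORTHONORMAL POLYNOMIALS

Let $f_1,\dots,f_m\in\mathcal P_\ell$ be orthonormal, and put $P=m^{-1/2}(f_1,\dots,f_m)$. Define
$$N_j(x)=\sup_{|v_1|=\dots=|v_j|=1}|\partial_{v_1}\cdots\partial_{v_j}P(x)|,\qquad N_0=|P|.$$

**Lemma 4.3** (Some derivative is large). *Let $0\le a<\ell$ and $m\ge(\kappa\Lambda)^Cd^{\ell-a-1}$. There are $j\le a$ and $s$ with $1\le1/s\lesssim1$ such that $\mu(N_j<s)\le e^{-q}$.*

*Proof.* Let $Z(x)$ be the sum of squares of an orthonormal basis of $\mathcal P_{\ell-a-1}$. Then $\mathbf EZ=O(d^{\ell-a-1})$, and $g(x)^2\le Z(x)\|g\|^2$ for every $g$ in that space.

Let $\partial$ be a product of $a+1$ unit directional derivatives. Lemma 4.1 gives
$$\sum_{r=1}^m(\partial f_r(x))^2\le\sup_{f\in\mathcal P_\ell,\ \|f\|=1}(\partial f(x))^2\lesssim Z(x).$$
This bound is uniform in the directions, so $N_{a+1}^2\lesssim Z/m$ pointwise. Write $n_j=\|N_j\|_{L^q}$. Then $n_0\ge1$, and Fact 2.1(2) gives $n_{a+1}\lesssim(d^{\ell-a-1}/m)^{1/2}$.

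Let $K_0\lesssim1$ be ten times the factor in Fact 2.2 at exponent $q$. The assumption on $m$ ensures $n_{a+1}<K_0^{-a-1}$. Take the least $j$ with $n_{j+1}<K_0^{-j-1}$. Then $j\le a$, $n_j\ge K_0^{-j}$, and $n_{j+1}\le n_j/K_0$.

Since $|\nabla N_j|\le N_{j+1}$ almost everywhere, Fact 2.2 gives $\|N_j-\mathbf EN_j\|_{L^q}\le n_j/10$. Thus $\mathbf EN_j\ge0.9n_j$, and $\mu(N_j<n_j/2)\le4^{-q}$. Take $s=K_0^{-j}/2$. $\square$

### 4.3 THE PROOFS OF THEOREM 1.5 AND COROLLARY 1.6

*Proof of Theorem 1.5.* Suppose that $m$ restriction eigenvalues are at most $\delta^2$, with $m$ as in Lemma 4.3. We show that $\delta\gtrsim\alpha^a$.

Form $P$ from the corresponding eigenfunctions. Since $\mathbf E_{\mu^S}|P|^2\le\delta^2$, the set
$$E=\{|P|\le2\delta,\ N_j\ge s\}$$
has mass at least $3\alpha/4-e^{-q}\ge\alpha/2$. If $j=0$, then $2\delta\ge s$ and we are done.

Otherwise let $f=\xi^\top P/4$, with $\xi$ standard Gaussian in $\mathbb R^m$. For each $x\in E$, the inequalities
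$$\|f\|\le1,\qquad|f(x)|\le2\delta,\qquad|\nabla^jf(x)|\ge s/8$$
hold together with probability at least $0.6-1/16-1/16>0.4$. By Fubini's theorem, some $f$ satisfies them on a set of mass at least $\alpha/5$. Lemma 4.2 gives $\alpha\lesssim\delta^{1/j}$, so $\delta\gtrsim\alpha^j\ge\alpha^a$. $\square$

**Sharpness.** For $\alpha\le1/200$, Chebyshev's inequality and pigeonholing give a slab $S=\{|x_1-b|\le C\alpha\}$ of mass at least $\alpha$. Let $f=(x_1-b)^ag$ with $g\in\mathcal P_{\ell-a}$. Then $\|f\|_{L^2(\mu^S)}\lesssim\alpha^a\|g\|$ by (1), while $\|f\|\ge c\|g\|$ by Fact 2.1(3). So for every $a$, this slab has $\Omega(d^{\ell-a})$ eigenvalues of size $\widetilde O(\alpha^{2a})$.

*Proof of Corollary 1.6.* Let $p_\theta(W)\ge w$, and let $G$ be the second moment matrix of $(1,T-\nabla A(\theta))$ under $p_\theta^W$. The inverse covariance of $T$ is a principal block of $G^{-1}$. By interlacing, $\operatorname{tr}G^{-1}$ is at most a constant times the sum of the reciprocals of the $k+1$ smallest restriction eigenvalues. Theorem 1.5 and Fact 2.1(3) give
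$$\Psi(w)\lesssim\sum_{a=0}^\ell\min(k,d^{\ell-a})\,w^{-2a}\qquad(\alpha\le w\le1).$$
Since $w^{1-2a}$ is decreasing for $a\ge1$, we obtain $\Psi(\alpha)\lesssim N$ and $Q(\alpha)\lesssim N+k/\alpha$.

For a full family, $k=\Theta(d^\ell)$ and $N=\Theta(d^\ell+\alpha^{-2\ell})$. The polynomial $(x_1-b)^\ell$ has variance $O(\alpha^{2\ell})$ on the slab above. Its untruncated variance is $\Omega(1)$, because an isotropic log-concave marginal has bounded density. Together with Lemma 2.4, this gives $\Psi(\alpha)=\Omega(d^\ell+\alpha^{-2\ell})$. Finally $Q(\alpha)\ge\max(\Psi(1)/\alpha,\Psi(\alpha))$, and Theorem 1.4 applies. $\square$

## A OMITTED PROOFS

### A.1 THE PROOF OF LEMMA 3.3

We may assume $n\ge20B$, since otherwise the claim is trivial. Couple the iteration with a copy started at $u^\circ$. By (c), their mean squared $|\cdot|$-distance is multiplied by at most $1/4+B/n\le1/2$ in each round. This accounts for the second term of the bound. It remains to show that the copy started at $u^\circ$ ends within $\eta/2$ of $u^\circ$.

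**Forecasts.** Build $u^{(j+1)}$ by starting at $y=\Phi(u^{(j)})$, adding $n$ increments $v=(\omega\xi+\bar\omega\widetilde\xi)/n$ one at a time, and finally adding $\bar F(u^{(j)})-\Phi(u^{(j)})$. At any moment, the *forecast* of $u^{(r)}$ for $j<r\le J$ is $\Phi^{r-j-1}(y)$. For $r\le j$ it is $u^{(r)}$ itself.

All forecasts start at $u^\circ$, and beginning a new round does not change them. Stop if a forecast moves farther than $\eta/2$ from $u^\circ$, or if an increment has $D|v|>1/4$.

**One increment.** Suppose $D|v|\le1/4$, and put $y_r(s)=\Phi^r(y+sv)$ for $s\in[0,1]$ and $0\le r<J-j$. By induction, these curves stay in $\Omega$ and satisfy $|y_r'|\le|v|$. Let $a(s)=\max_r\|y_r'(s)\|$. The chain rule and (a) give
$$|y_{r+1}''|\le\tfrac12|y_r''|+|v|a,\qquad|y_{r+1}'''|\le\tfrac12|y_r'''|+3|y_r''|a+|v|a^2.$$
Hence $|y_r''|\le2|v|a$ and $|y_r'''|\le14|v|a^2$. In particular $\|y_r''\|\le a/2$, so Grönwall's inequality gives $a(s)\le\sqrt e\,a(0)$. The forecast therefore changes by
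$$y_r'(0)+\tfrac12y_r''(0)+\mathcal R,\qquad\|\mathcal R\|\le2a(0)^2.\tag{4}$$

The first two terms are complex-linear and complex-quadratic in $v$, with coefficients determined by the past. They are defined for every $v$, as is $a(0)$. Both have conditional mean zero, because
$$\mathbf Ev=0,\qquad\mathbf E[v\otimes v]=n^{-2}(\omega^2+\bar\omega^2)\,\mathbf E[\xi\otimes\xi]=0.$$

By (b),
$$\mathbf Ea(0)^2\le JB/n^2,\qquad\mathbf E(4D|v|)^q\le(6B/n)^q\le36B/n^2.$$
Since $a(0)\le D|v|$, we also have $\frac12\|y_r''(0)\|\le D|v|a(0)\le a(0)+(D|v|)^{q/2}$. So the first two terms of (4) have conditional second moment $O(JB/n^2)$.

**Summing.** There are $nJ$ random increments. Doob's inequality and a union bound over the $J$ forecasts keep all the stopped martingales below $\eta/8$, except with probability $O(J^3B/n\eta^2)$. The remainders sum to at most $\eta/8$, except with probability $O(J^2B/n\eta)$. An increment with $D|v|>1/4$ occurs with probability $O(JB/n)$.

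The deterministic increments move each forecast by at most $J\delta\le\eta/4$ in total. Outside the exceptional events, the process therefore never stops. $\square$

### A.2 THE PROOF OF LEMMA 3.4

Write $z=\tilde u^\top\phi$, $\gamma=\sigma'(z)$, and $\zeta=(u-\tilde u)^\top\phi$. Expectations are taken under $\nu$. We use two consequences of (3) and $\rho\ge e^{-O(\Lambda)}$.

First, every function $G$ satisfies
$$\mathbf E\big[\gamma\,|G|\,|v^\top\phi|^2\big]\le3\|G\|_{L^q}\,v^*Hv.\tag{5}$$
To see this, split at $|G|=e\|G\|_{L^q}$. The upper event has mass at most $e^{-q}$, so by Hölder's inequality it contributes at most $\rho\|G\|_{L^q}\|v\|_2^2$.

Second, if $0\le G\le1$, Hölder's inequality gives
$$\mathbf E\big[G\,|v^\top\phi|^2\big]\lesssim(\mathbf EG)^{1-1/q}\|v\|_2^2.\tag{6}$$

**Parts 1 and 2.** For real $\zeta$ we have $\sigma'(z)\le e\sigma'(z+\zeta)+\mathbb 1_{|\zeta|>1}$. By (3) and (6), the indicator contributes at most $\rho I$. This proves part 1.

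Let $\widehat H$ be the empirical version of $H$. Expanding in an eigenbasis and using (3) gives
$$\|\phi^\top H^{-1}\phi\|_{L^{2q}}\lesssim t.\tag{7}$$
Fact 2.3, applied to $\sqrt\gamma H^{-1/2}\phi$, proves part 2.

**The random map.** Cauchy's estimates give
$$\sigma(z+\zeta)=\sigma(z)+\gamma\big(\zeta+r(\zeta)\big),\qquad r(\zeta)=\sum_{j\ge2}a_j\zeta^j,\qquad|a_j|\le C,$$
for $|\zeta|<1$, uniformly in real $z$. Choose a constant $c_1\le1/2$ such that $|r'|\le1/4$ on the disc of radius $c_1$, and let $\Pi$ project onto this disc. For a labeled draw, define
$$s(\zeta)=\sigma(z)+\gamma\big(\zeta+r(\Pi\zeta)\big),\qquad F(u)=u-\widehat H^{-1}\big[(s(\zeta)-y)\phi+\rho u\big].$$
We apply Lemma 3.3 with $u^\circ=u_\rho$, $|v|^2=v^*\widehat Hv$, and $D=K\|\widehat H^{-1}\|_{\rm op}^{1/2}\lesssim\sqrt t$.

Let $\tilde r$ be the degree-$q$ Taylor polynomial of $r$. Define $\Phi$ by replacing $r(\Pi\zeta)$ with $\tilde r(\zeta)$ in $\bar F$, and then adding a constant so that $\Phi(u_\rho)=u_\rho$.

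**Condition (a).** On $\Omega$ we have $\|\zeta\|_{L^{q^2}}\le2/\Lambda$. Applying Hölder's inequality term by term,
$$\|\tilde r'(\zeta)\|_{L^q}\le\frac C\Lambda,\qquad\|\tilde r''(\zeta)\,v^\top\phi\|_{L^q}\le\frac{C\|v\|}\Lambda,\qquad\|\tilde r'''(\zeta)(v^\top\phi)^2\|_{L^q}\le\frac{C\|v\|^2}{\Lambda^2}.$$
Also $I-\widehat H^{-1}H$ has $|\cdot|$-operator norm at most $1/\Lambda$. Cauchy–Schwarz and (5) now give all three derivative bounds.

**Condition (b).** We have $|r(\Pi\zeta)-\tilde r(\zeta)|\le C(|\zeta|/c_1)^q$. For real $\zeta$, the same bound holds for $|s(\zeta)-\sigma(z+\zeta)|$. On $\Omega$, this bound has $L^2$ norm at most $e^{-q}$. Since the exact regularized gradient vanishes at $u_\rho$, we may take $\delta=e^{-q/2}$.

Next, $|s-y|\le1+|\zeta|$. So (7) gives $\|D|\xi|\|_{L^q}\lesssim t$.

For the covariance, put $p=\sigma(u_\rho^\top\phi)$ and $p^*=\sigma(u^{*\top}\phi)$, and let $\Delta$ be the Bernoulli divergence $\mathrm{KL}(p^*\|p)$. Then
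$$\mathbf E[(p-y)^2\mid x]\le6p(1-p)+2\min(1,\Delta).$$
Indeed, by symmetry we may assume $p\le1/2$. The left side is at most $\min(1,p^*+p^2)$, and $p^*\le2p+2(\sqrt{p^*}-\sqrt p)^2\le2p+2\Delta$.

Writing $\zeta_0=(u_\rho-\tilde u)^\top\phi$, it follows that
$$\mathbf E[|s-y|^2\mid x]\le C\big(\gamma(1+|\zeta|^2)+\mathbb 1_{|\zeta_0|>1}+\min(1,\Delta)\big).$$
Lemma 3.2(1) gives $\mathbf E\Delta\le\rho R^2/2$. By (5) and (6), $\mathbf E[|s-y|^2\phi\phi^\top]\preceq\widetilde O(1)H$. Thus $\xi$ and $U\xi$ have covariance at most $\widetilde O(1)I$ in the $|\cdot|$-geometry, and
$$\mathbf E\|U\xi\|^2\lesssim K^2\operatorname{tr}\widehat H^{-1}\lesssim t.$$

**Condition (c).** The function $r\circ\Pi$ is $1/4$-Lipschitz, so $\bar F$ is $(1/4+O(1/\Lambda))$-Lipschitz. With $v=u-u'$, the variance of $F(u)-F(u')$ is at most
$$C\,\mathbf E\big[\gamma\,|v^\top\phi|^2\,\phi^\top\widehat H^{-1}\phi\big]\lesssim t|v|^2,$$
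by (5) and (7).

Lemma 3.3 therefore applies with $B=\widetilde O(t)$. Start at $\tilde u$, and take $J=q$, $\eta=\epsilon/4$, and $n=\widetilde O(t/\epsilon^2)$. Since $u_\rho$ is real, taking the real part of the result cannot increase the error. $\square$

## B PROOF FOR THEOREM 1.4

By Lemma 2.4, it suffices to prove the following for every $w\in[100\alpha,1]$: a learner needs $\Omega(\Psi(w)/\epsilon^2)$ samples and $\Omega(w\Psi(w)/(\alpha\epsilon^2))$ queries.

**A region with little information.** Choose $\theta^\circ$ and $W$ with $p_{\theta^\circ}(W)\ge w$, such that $G=\mathbf{Cov}_{p_{\theta^\circ}^W}[T]$ has $t:=\operatorname{tr}G^{-1}\ge\Psi(w)/2$. Let $(c_j,e_j)$ be the eigenpairs of $G$, and put
$$\psi_j=e_j^\top\big(T-\mathbf E_{p_{\theta^\circ}^W}T\big),\qquad W'=\Big\{x\in W:\sum_j\psi_j(x)^2/c_j^2\le4t\Big\}.$$
By Markov's inequality, $W'$ carries at least three quarters of the mass of $W$.

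We have $c_j\le L/w$ and $t\le Ck\alpha^{-2\ell}$, and conditioning on $W$ moves the mean of $T$ by at most $\sqrt{L/w}$. Hence $\|T-\nabla A(\theta^\circ)\|_2\le\Delta$ on $W'$, for some $1\le\Delta\le(k/\alpha)^{O(1)}$. Consequently $p_\theta/p_{\theta^\circ}\in[0.9,1.1]$ on $W'$ whenever $\theta\in\Theta$ is within $c/\Delta$ of $\theta^\circ$.

By convexity, this neighborhood contains a ball of radius $c/(2\Delta R_0^2)$ that lies in $\Theta$. Let $\bar\theta$ be its center. For $b\in\{\pm1\}^k$, define
$$\pi_j=\frac1{tc_j},\qquad\delta_j=10\epsilon\sqrt{\pi_j},\qquad\theta_b=\bar\theta+\sum_jb_j\delta_je_j,\qquad f_b=\sum_jb_j\delta_j\psi_j.$$
The weights $\pi_j$ sum to one. Our assumption on $\epsilon$ places every $\theta_b$ in the ball and ensures $|f_b|\le1/10$ on $W'$.

**Reduction to information.** Draw $b$ uniformly. Let $P_b$ be the law of the learner's transcript, and let $b^j$ be $b$ with coordinate $j$ flipped.

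An $\epsilon$-accurate estimate determines the signs of $b$ up to $\pi$-weight $1/100$. Success with probability $0.65$ therefore gives expected weighted error at most $0.36$. On the other hand, by Pinsker's and Jensen's inequalities, this error is at least $0.45$ unless
$$\mathbf E_b\sum_j\pi_j\,\mathrm{KL}(P_b\|P_{b^j})\ge1/50.\tag{8}$$

**Samples.** Take $S=W'$ for every $b$, so that queries reveal nothing. Throughout the ball, the variance of $\psi_j$ conditioned on $W'$ is $O(c_j)$. With $n$ samples, each divergence in (8) is thus $O(n\delta_j^2c_j)=O(n\epsilon^2/t)$. Hence $n=\Omega(t/\epsilon^2)$.

**Queries.** Put $\beta=10\alpha/w\le1/10$ and $g_b=\beta e^{-f_b}\mathbb 1_{W'}$. Then $\int g_b\,dp_{\theta_b}\ge2\alpha$. Moreover, $g_bp_{\theta_b}$ is proportional to $p_{\bar\theta}^{W'}$ for every $b$.

Partition $W'$ into finitely many cells of mass at most $\eta$, on each of which $T$ varies by at most $\eta$. Put each cell into $S$ independently, with probability equal to $g_b$ at a fixed point of the cell. Fix the sample budget $n$ and let $\eta\to0$. By Chebyshev's inequality, $p_{\theta_b}(S)$ converges in probability to $\int g_b\,dp_{\theta_b}$. So the instance is valid with probability tending to one.

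Compare this with a planted experiment. There we first draw $n$ points from $p_{\theta_b}$ reweighted by the inclusion probabilities. We then force their cells into $S$, and sample the other cells as before. When the points occupy distinct cells, the likelihood ratio between the two experiments is
$$\big(p_{\theta_b}(S)/\mathbf E\,p_{\theta_b}(S)\big)^n.$$
This ratio tends to one in probability, and collisions have vanishing probability. Up to vanishing total variation error, the samples therefore come from $p_{\bar\theta}^{W'}$, independently of $b$. Each query either has a known answer or reveals a fresh Bernoulli variable with mean $g_b(x)$, for some $x\in W'$.

For such a variable, flipping $b_j$ costs divergence $O(\beta\delta_j^2\psi_j(x)^2)$. However $x$ is chosen, one query contributes to (8) at most
$$C\beta\sum_j\pi_j\delta_j^2\psi_j(x)^2=\frac{100C\beta\epsilon^2}{t^2}\sum_j\frac{\psi_j(x)^2}{c_j^2}=O\Big(\frac{\beta\epsilon^2}{t}\Big).$$
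By the chain rule, (8) requires $\Omega(t/(\beta\epsilon^2))=\Omega(w\Psi(w)/(\alpha\epsilon^2))$ queries. $\square$
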